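# The Limits of Automatic Orthogonalization with Monotone First Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu (2020) argues that a sample moment with a plug-in isotonic estimator of a monotone regression $p_0$ needs no Neyman correction. We determine how far this property extends when isotonic regression is replaced by an arbitrary monotone fit computed from the regression data alone. Consider Gaussian regression on $[0,1]^d$ with a design density bounded above and below. Let $p_0$ have slopes bounded away from zero and Hölder smoothness $\alpha\ge1$, and let the coefficient $\delta$ of the correction term have smoothness $s>0$. The smallest achievable worst-case size of the omitted correction is of exact order
$$n^{-(\alpha+s)/(d+2)}+n^{-1/2-s/(d+2)},$$
except that the first term becomes $(n\log n)^{-(\alpha+s)/3}$ when $d=1$ and $\alpha>1$.

The threshold for omitting the correction is therefore $\alpha+s=1+d/2$. This is one derivative above the classical sufficient condition for unconstrained smoothers. Below the threshold, every monotone first step fails at some fixed $\delta$ and some fixed, strictly increasing $p_0$. In the same range, inverse probability weighting with any monotone propensity estimate that does not use the outcomes fails to be $\sqrt n$-consistent at some fixed distribution. For $d=\alpha=1$ and $s\le1$, isotonic regression attains the optimal rate in the Gaussian model.

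## 1 Introduction

Let a parameter $\beta_0$ be defined by
$$E[m(Z,\beta_0,p_0(X))]=0,\qquad p_0(x)=E[Y\mid X=x].\tag{1}$$
Here $(X,Y)$ is part of the observation $Z$, and $X\in[0,1]^d$. The nuisance function $p_0$ is monotone, meaning nondecreasing in each coordinate. Write $\mathbb P_n$ for the average over $n$ independent observations.

A plug-in estimator computes an estimate $\tilde p$ from the pairs $(X_i,Y_i)$ and then solves $\mathbb P_n m(Z,\beta,\tilde p(X))=0$. The Neyman-orthogonalized equation adds the term
$$R_n(\delta)=\frac1n\sum_{i=1}^n\delta(X_i)\{Y_i-\tilde p(X_i)\},\tag{2}$$
where $\delta(x)=E[\partial_p m(Z,\beta_0,p_0(X))\mid X=x]$ (Newey, 1994). If $R_n(\delta)=o_p(n^{-1/2})$, this term can be omitted and $\delta$ never has to be estimated.

Xu (2020) calls such orthogonalization automatic. Lemma 1 of that paper asserts it for isotonic regression when $d=1$ and $\delta$ has bounded variation, and the efficiency theorems there rest on this lemma. We ask how small (2) can be made by any monotone $\tilde p$.

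### 1.1 Motivation and challenges

One would like to improve Xu's lemma by allowing rougher $\delta$, by obtaining a smaller remainder, and by allowing several covariates without an index or additive structure. For unconstrained estimators, the standard tool for all three is undersmoothing. Isotonic regression has no tuning parameter to adjust, but monotone splines, rearranged kernel estimators and monotone neural networks do. Some such estimator might keep the shape restriction and also enjoy the benefits of undersmoothing.

The usual minimax arguments do not settle this question. An interpolating fit has $R_n(\delta)=0$ for every $\delta$, so a lower bound must come from the shape of the fit. The function $\delta$ is fixed before the data are drawn, so it cannot be matched to the realized residuals. Finally, a first step may give up accuracy on purpose in order to reduce (2). We therefore assume nothing about its rate of convergence, its variance or its range.

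### 1.2 Examples and literature

**Example 1: Weighted average.** For $m=\delta(X)p(X)-\beta$, the plug-in estimator is
$$\tilde\beta=\mathbb P_n\delta\tilde p=\mathbb P_n\delta Y-R_n(\delta).$$
It is $\sqrt n$-consistent exactly when $R_n(\delta)=O_p(n^{-1/2})$. It has Newey's influence function exactly when $R_n(\delta)=o_p(n^{-1/2})$.

**Example 2: Monotone partially linear model.** Let the outcome be $D\beta_0+Y$, where $Y=p_0(X)+\varepsilon$. Suppose that $D-\delta(X)$ is standard normal and independent of $(X,Y)$. At $\beta_0$, the unorthogonalized sample moment is $\mathbb P_nD(Y-\tilde p)$. Given the regression data and the fit, it is normal with mean $R_n(\delta)$. Its absolute value is thus at least $|R_n(\delta)|$ with conditional probability at least $1/2$.

**Example 3: Inverse probability weighting (IPW).** The nuisance function is now a propensity score, and the moment is nonlinear in it. Section 4 treats this case.

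The argument behind Xu's lemma comes from work on monotone index models, including Balabdaoui, Groeneboom and Hendrickx (2019). A bounded variation condition also appears in recent work on isotonic calibration (van der Laan and van der Laan, 2026). Plug-in functionals of the Grenander estimator are studied by Jankowski (2014), Söhl (2015) and Mukherjee and Sen (2019). Dai, Song, Barber and Raskutti (2020) show that the worst-case bias of isotonic regression is $n^{-\alpha/3}$, up to logarithms, for strictly increasing signals with smoothness $1\le\alpha\le2$. Each of these results concerns a particular estimator.

For unconstrained first steps, see Goldstein and Messer (1992) on undersmoothing, and Han and Ding (2026) for a recent treatment. Donald and Newey (1994) show that the bias of series estimators in the partially linear model is a product of two approximation errors. This leads to the sufficient condition $\alpha+s>d/2$.

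The closest impossibility result is that of Bickel and Ritov (2003). They show that a *rate-optimal* function estimator cannot be plugged into all bounded linear functionals at rate $\sqrt n$. Derumigny and Schmidt-Hieber (2023) bound the bias from below under a variance constraint. Both restrictions can be escaped by accepting a noisier fit. Uppal, Singh and Póczos (2019) obtain minimax rates with the supremum over test functions inside the expectation, so that the test function may depend on the data. We know of no earlier determination of the optimal size of (2) over all monotone fits.

### 1.3 Contribution and structure of this paper

1. We prove a lower bound for (2) that covers every monotone first step, in every dimension. It holds already for Gaussian errors and a known uniform design.
2. For Gaussian errors, regular designs and slopes bounded away from zero, we attain the bound up to constants for all $\alpha\ge1$ and $s>0$. The optimal rate contains a logarithmic gain that can occur only for $d=1$ and $\alpha>1$.
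3. When $\alpha+s<1+d/2$, we show that failure occurs at fixed distributions, both for (2) and for IPW.
4. We show that no monotone fit has Xu's property when $p_0$ has a flat piece.

Section 2 gives the lower bounds and Section 3 the upper bounds. Section 4 concerns IPW. The Appendix contains the proofs.

## 2 Z-estimation with a plug-in monotone estimator

**Definition 1.** A *first step* is a measurable, possibly randomized rule that maps $(X_i,Y_i)_{i\le n}$ to a real function $\tilde p$ on $[0,1]^d$. It is *monotone* if its output is always monotone. It may depend on $n$ and on the constants in the assumptions below, but not on $p_0$ or $\delta$.

The last requirement is the meaning of "automatic": one fit serves all moment conditions. Fits that are targeted at a particular moment are outside our scope.

For $t>0$ and $k=\lceil t\rceil-1$, let $\mathcal H^t$ be the Hölder space on $[0,1]^d$ with norm
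$$\|g\|_t=\max_{|j|\le k}\|\partial^jg\|_\infty+\max_{|j|=k}\sup_{x\ne y}\frac{|\partial^jg(x)-\partial^jg(y)|}{|x-y|^{t-k}}.$$
Thus $\mathcal H^1$ consists of the Lipschitz functions. Fix $\alpha\ge1$, $s>0$, $\lambda>0$, and a constant $L$ larger than both $1$ and $\|2\lambda\sum_ix_i\|_\alpha$.

**A1** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.

**A2** $Y=p_0(X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$.

**A3** $|p_0|\le L$, and $p_0(x)-\lambda\sum_ix_i$ is monotone. If $\alpha>1$, then also $\|p_0\|_\alpha\le L$.

**A4** $\|\delta\|_s\le1$.

For $\alpha=1$, A3 does not require continuity, although the lower bound uses only Lipschitz functions. Define
$$h_n=n^{-1/(d+2)},\qquad \bar h_n=\begin{cases}(n\log n)^{-1/3}&\text{if }d=1\text{ and }\alpha>1,\\ h_n&\text{otherwise,}\end{cases}$$
and
$$r_n=\bar h_n^{\,\alpha+s}+n^{-1/2}h_n^{\,s}.\tag{3}$$

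### 2.1 A lower bound for all monotone first steps

**Theorem 1. (Lower bound)** *Assume A2, with $X$ uniform. Let $p_*\in\mathcal H^\alpha$ be monotone and let $\varrho>0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every monotone first step,*
$$\sup_{\|p_0-p_*\|_\alpha\le\varrho}\ \sup_{\|\delta\|_s\le1}P_{p_0}\{|R_n(\delta)|\ge c\,r_n\}\ge\frac1{20}.$$

If $p_*=2\lambda\sum_ix_i$ and $\varrho$ is small, every $p_0$ in this ball satisfies A3. The obstruction therefore arises well inside the monotone class.

*Remark 1.* The scales in (3) have a simple explanation. On a cube of side $\ell$, a local contrast of the responses has noise of order $(n\ell^d)^{-1/2}$. A bounded monotone function oscillates by $O(\ell)$ on an average cube. For $\ell\ll h_n$ it cannot follow the local contrasts, so it misses the signal they contain.

For $d=1$, a fit can spend its variation on the few intervals with extreme contrasts, which gains a factor $\sqrt{\log n}$. For $d\ge2$, its increments lie along level surfaces, and there are too few such surfaces for this gain. For $d=\alpha=1$, a separate argument based on the positivity of the increments rules it out.

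*Remark 2.* Perturbing a function and a functional with the same random signs is a standard device; see Bickel and Ritov (2003) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). The argument for $d=\alpha=1$ is related in spirit to the nonexistence of nonnegative unbiased estimators (Jacob and Thiery, 2015).

### 2.2 Fixed distributions

Xu's results concern a fixed distribution, whereas the least favorable pair in Theorem 1 may change with $n$. The next result removes this difference. Let $\mathcal O$ be the open set of functions in $\mathcal H^\alpha$ whose first partial derivatives have positive essential infimum.

**Corollary 1.** *Assume A2, with $X$ uniform. Fix a sequence of monotone first steps and positive numbers $\epsilon_n=o(r_n)$. The pairs $(p_0,\delta)$ for which $R_n(\delta)=O_p(\epsilon_n)$ form a meagre subset of $\mathcal O\times\mathcal H^s$. In particular, if $\alpha+s<1+d/2$, then $\sqrt nR_n(\delta)$ is not bounded in probability for a dense set of fixed pairs.*

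**Examples 1 and 2 continued.** At such a pair, the estimator of Example 1 is not $\sqrt n$-consistent, and the sample moment of Example 2 is not $O_p(n^{-1/2})$ at the true parameter. For Lipschitz $p_0$ and $d=1$, this happens for every $s<1/2$. For Lipschitz $p_0$ and $\delta$, it happens in every dimension $d\ge3$.

### 2.3 The case that $p_0$ has a flat piece

**Proposition 1.** *Assume A1 and A2, and let $p_0$ be constant on an open cube. There are two infinitely differentiable functions $\delta_-$ and $\delta_+$ such that no sequence of monotone first steps satisfies both $R_n(\delta_-)=o_p(n^{-1/2})$ and $R_n(\delta_+)=o_p(n^{-1/2})$.*

Xu (2020) allows flat pieces, and Section 5.3 of that paper uses a step function. Lemma 1 there consequently needs a further condition, such as the slope bound in A3. The gap is in inequality (27) of its proof. For the Grenander estimator, the special role of flat pieces is known (Jankowski, 2014).

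## 3 Attaining the lower bound

### 3.1 The plug-in isotonic estimator

**Proposition 2.** *Let $d=\alpha=1$ and $0<s\le1$. Uniformly under A1–A4, isotonic regression satisfies $E|R_n(\delta)|\le Cn^{-(1+s)/3}$.*

By Theorem 1, no monotone first step has a better rate. In particular, Xu's proof gives the rate $n^{-2/3}$ up to logarithms, and this exponent cannot be improved, even for Lipschitz $p_0$ and $\delta$.

### 3.2 General smoothness and multi-dimensional $X$

**Theorem 2. (Exact rate)** *For every $d\ge1$, $\alpha\ge1$ and $s>0$, there are $c,C>0$ such that, for all large $n$,*
$$c\,r_n\le\inf_{\tilde p}\ \sup\ E|R_n(\delta)|\le C\,r_n.$$
*The infimum is over monotone first steps. The supremum is over all distributions and all $\delta$ satisfying A1–A4.*

The fits in the proof start from a local polynomial smoother, and none uses the design density.

- For $\alpha=1$, we project the smoother onto the monotone functions in a weak norm.
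- For $\alpha>1$, we split it into local components with vanishing moments and discard those that are too steep.
- For $d=1$ and $1<\alpha<3/2$, we smooth at scale $(n\log n)^{-1/3}$. The estimated derivative is then too noisy to be positive, so we replace its fine-scale part by a normalized exponential with nearly the same mean. The normalization is the one used in Gaussian multiplicative chaos (Kahane, 1985).

These fits use $\alpha$, $s$, $\lambda$ and A2. Their purpose is to show that Theorem 1 is sharp.

Comparing (3) with $n^{-1/2}$ gives the threshold.

**Corollary 2.** *A sequence of monotone first steps with $E|R_n(\delta)|=o(n^{-1/2})$, uniformly under A1–A4, exists if and only if either $\alpha+s>1+d/2$, or $d=1$, $\alpha>1$ and $\alpha+s=3/2$.*

For $\alpha=s=1$, uniform automatic orthogonalization is thus possible only with one covariate.

*Remark 3.* The unconstrained smoother of Appendix A.6, at a scale of order $\{(\log n)^3/n\}^{1/d}$, is uniformly consistent for $p_0\in\mathcal H^\alpha$. By (14), it has $R_n(\delta)=o_p(n^{-1/2})$ as soon as $\alpha+s>d/2$. Relative to this classical condition, a monotone output costs one derivative.

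## 4 Inverse probability weighting

**Example 3 continued.** Let $X$ be uniform, and let $T\in\{0,1\}$ satisfy $P(T=1\mid X)=p_0(X)$. The outcome is $\mu(X)$, without noise, and it is observed when $T=1$. The target and the estimator are
$$\beta_0=E\mu(X),\qquad\tilde\beta=\frac1n\sum_{i=1}^n\frac{T_i\,\mu(X_i)}{\tilde p(X_i)}.$$
Here $\tilde p$ is any monotone first step with values in $(0,1]$, computed from $(X_i,T_i)_{i\le n}$. This includes isotonic regression with the convention $0/0=0$, because its zeros can be raised slightly without changing $\tilde\beta$.

Put $\Lambda=\sqrt{\log n}$ if $d=1$, and $\Lambda=1$ if $d\ge2$.

**Theorem 3.** *Let $p_*\in\mathcal H^\alpha$ be monotone. Let $\varrho>0$ be such that all functions within $\mathcal H^\alpha$-distance $\varrho$ of $p_*$ take values in $(0,1)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every $\tilde p$ as above,*
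$$\sup_{\|p_0-p_*\|_\alpha\le\varrho}\ \sup_{\|\mu\|_s\le1}P_{p_0}\Big\{|\tilde\beta-\beta_0|\ge c\,(n\Lambda^2)^{-(\alpha+s)/(d+2)}\Big\}\ge\frac1{20}.$$
*If $\alpha+s<1+d/2$, then for every sequence of such first steps there are a fixed $p_0\in\mathcal O$ with values in $(0,1)$ and a fixed $\mu\in\mathcal H^s$ at which $\tilde\beta$ is not $\sqrt n$-consistent.*

We do not claim a matching upper bound for IPW.

## 5 Conclusion

A monotone fit resolves the regression function only down to the scale $n^{-1/(d+2)}$, apart from a logarithmic gain in one dimension. Under A1–A4, this determines exactly how well it can stand in for the Neyman correction. With one covariate, no smoothness of $p_0$ and $s\le1$, isotonic regression is already rate-optimal. Below the threshold $\alpha+s=1+d/2$, no choice of an untargeted monotone fit makes the correction negligible throughout the model.

## A Mathematical appendix

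Constants $c,C$ may change from line to line. They never depend on $n$ or on the first step. We write $\mathbf X=(X_1,\dots,X_n)$, and $|\cdot|_2$ for the Euclidean norm.

### A.1 Two lemmas

Let $N$ be a positive integer and $\ell=1/(2N)$. Up to a null set, $J=[1/4,3/4]^d$ is the union of $N^d$ cubes $Q_j=x_j+[0,\ell)^d$. Let $\mathcal Q_M$ be the set of monotone $q:J\to[-M,M]$, and put
$$\Delta_jq=q(x_j+\ell\mathbf 1)-q(x_j).$$
On $Q_j$ we have $0\le q-q(x_j)\le\Delta_jq$. The cubes lie on at most $dN^{d-1}$ diagonals in the direction $\mathbf 1$. The increments telescope along each diagonal, so
$$\sum_j\Delta_jq\le2MdN^{d-1}.\tag{4}$$

**Lemma 1.** *Let $\xi_j$ be independent random variables indexed by the cubes.*

*(a) If they are centered with variances at most $v^2$, then*
$$E\sup_{q\in\mathcal Q_M}\Big|\sum_j\xi_jq(x_j)\Big|\le6MvN^{d-1/2}.$$

*(b) If $E\exp(\xi_j^2/\theta^2)\le2$ for all $j$, and $2N\le n$, then*
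$$E\sup_{q\in\mathcal Q_M}\sum_j|\xi_j|\Delta_jq\le C_dM\theta N^{d-1}\Lambda.$$

*Proof.* (a) Consider one of the $N^{d-1}$ rows parallel to the first axis. Summation by parts bounds its contribution by $3M$ times the largest absolute partial sum of the $\xi_j$ in that row. By Doob's inequality, this maximum has mean at most $2v\sqrt N$.

(b) Write $q=-M+\int_{-M}^M1\{q>u\}\,du$. The supremum is then at most
$$2M\max_U\sum_{j\in\partial U}|\xi_j|,\qquad\partial U=\{j:x_j\notin U,\ x_j+\ell\mathbf 1\in U\},$$
where $U$ ranges over the upper sets of the grid of $(N+1)^d$ vertices. Each $\partial U$ has at most one cube on each diagonal. For $d=1$, the claim follows from $E\max_j|\xi_j|\le\theta\sqrt{\log(2N)}$.

For $d\ge2$, a two-dimensional slice of the grid has $\binom{2N+2}{N+1}\le4^{N+1}$ upper sets. Hence there are at most $4^{(N+1)^{d-1}}$ sets $U$. Also $Ee^{|\xi_j|/\theta}\le2e^{1/4}<3$. Jensen's inequality gives
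$$E\max_U\sum_{j\in\partial U}|\xi_j|\le\theta\log\big(4^{(N+1)^{d-1}}\,3^{dN^{d-1}}\big).\qquad\square$$

**Lemma 2.** *Let $g_j\in[-1,1]$ be independent with means $\zeta_j$, let $\omega'_j$ be independent uniform signs, and let $b$ be a fixed vector. If $|\sum_j\zeta_jb_j|\ge t$ or $|b|_2\ge t/4$, then*
$$P\Big\{\Big|\sum_jg_jb_j\Big|\ge\frac t8\Big\}+P\Big\{\Big|\sum_j\omega_j'b_j\Big|\ge\frac t8\Big\}\ge\frac3{16}.$$

*Proof.* Suppose $|b|_2\ge t/4$. Since $E(\sum_j\omega'_jb_j)^4\le3|b|_2^4$, the Paley–Zygmund inequality makes the second probability at least $3/16$. If instead $|b|_2<t/4$, Chebyshev's inequality gives $P\{|\sum_j(g_j-\zeta_j)b_j|\ge t/2\}\le1/4$. The first probability is then at least $3/4$. $\square$

### A.2 Proof of Theorem 1

**Step 1: Reduction.** Fix a nonzero smooth $\Gamma\ge0$ with compact support in $(0,1)^d$, scaled so that $\psi=-\partial_1\Gamma$ satisfies $|\psi|\le1$. Put $\psi_j(x)=\psi((x-x_j)/\ell)$. These functions have disjoint supports and integral zero. For $t>0$ and $|g_j|\le1$, we have $\|\sum_jg_j\psi_j\|_t\le C_t\ell^{-t}$.

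Draw the regression function from a prior of the form
$$p_\omega=p_*+a\sum_j\omega_j\psi_j,\qquad a=c_0\ell^\alpha,\quad c_0=\varrho/C_\alpha,$$
with i.i.d. $\omega_j\in\{-1,0,1\}$. Every $p_\omega$ lies in the ball of the theorem. For a function $g:\{-1,0,1\}\to[-1,1]$, define
$$\zeta_j=E[g(\omega_j)\mid\text{data}],\qquad b_j(q)=\mathbb P_n\psi_j(Y-q).$$
The log-likelihood ratio of $\omega$ against $0$ is $\sum_j(\omega_ju_j-\omega_j^2v_j/2)$, where
$$u_j=na\,\mathbb P_n\psi_j(Y-p_*),\qquad v_j=na^2\,\mathbb P_n\psi_j^2.$$
Thus the $\omega_j$ are independent given the data. Each $\zeta_j$ depends only on the observations in $Q_j$. Given $\mathbf X$, the responses in different cubes are independent.

We first control the range of $\tilde p$. Fix nonzero smooth $\delta_-,\delta_+\ge0$ with $\|\delta_\pm\|_s\le1$, supported in $(0,1/4)^d$ and $(3/4,1)^d$ respectively. By monotonicity,
$$\Big(\sup_J\tilde p\Big)\,\mathbb P_n\delta_+\le\mathbb P_n\delta_+Y-R_n(\delta_+),$$
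and $\delta_-$ gives a similar lower bound for $\inf_J\tilde p$. Hence there is $M\ge1+\|p_*\|_\infty$, not depending on $\ell$, such that
$$|R_n(\delta_-)|<1\ \text{ and }\ |R_n(\delta_+)|<1\quad\Longrightarrow\quad\tilde p|_J\in\mathcal Q_M.\tag{5}$$
This holds outside an event of probability $o(1)$ that does not depend on the first step.

In each of Steps 2–4 we choose $\ell$, the prior, $g$ and a sequence $t\to0$ such that, for large $n$,
$$P\Big\{\text{every }q\in\mathcal Q_M\text{ has }\Big|\sum_j\zeta_jb_j(q)\Big|\ge t\text{ or }|b(q)|_2\ge t/4\Big\}\ge0.9.\tag{6}$$
To see that this suffices, let $\pi$ be the supremum in Theorem 1 with $c\,r_n$ replaced by $C_s^{-1}\ell^st/8$. Both
$$C_s^{-1}\ell^s\sum_jg(\omega_j)\psi_j\quad\text{and}\quad C_s^{-1}\ell^s\sum_j\omega'_j\psi_j$$
satisfy A4. Apply Lemma 2 with $b=b(\tilde p)$, conditionally on the data and any randomization, and then average. By (5) and (6),
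$$2\pi\ge\tfrac3{16}\{0.9-2\pi-o(1)\}.$$
So $\pi\ge1/20$ for large $n$. Thus (6) proves the theorem with $\ell^st$ in place of $r_n$.

In all three steps, $\ell$ is of order $h_n$ up to a logarithmic factor, and $n\ell^{d+2}\le1$. Put $\sigma_n=(\ell^d\log n/n)^{1/2}$. By Bernstein's inequality, with probability tending to one, all $j$ satisfy
$$\mathbb P_n(Q_j)\le2\ell^d,\qquad\mathbb P_n\psi_j^2\ge\tfrac12\ell^d\!\int\psi^2,\qquad|\mathbb P_n\psi_j|\le C\sigma_n.\tag{7}$$
We work on this event. On it, $\sum_j\mathbb P_n\psi_j^2\ge c_1:=2^{-d-1}\int\psi^2$. We use the decomposition
$$b_j(q)=\mathbb P_n\psi_jY-q(x_j)\mathbb P_n\psi_j-\mathbb P_n\psi_j\{q-q(x_j)\},\tag{8}$$
whose last term is at most $2\ell^d\Delta_jq$ in absolute value.

The functions $p_\omega$ are uniformly bounded and Lipschitz, and $\ell^{d+1}\le\sigma_n$. Therefore, given $\mathbf X$, the $L^4$ norm of $\mathbb P_n\psi_jY$ is at most $C\sigma_n$. By iterated expectations,
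$$E[\zeta_j\mathbb P_n\psi_jY\mid\mathbf X]=E[g(\omega_1)]\,\mathbb P_n\psi_jp_*+a\,E[\omega_1g(\omega_1)]\,\mathbb P_n\psi_j^2.\tag{9}$$

Below, $\kappa\in(0,1)$ is a small constant. The notation $\ell\simeq x$ means that $\ell$ is the largest number of the form $1/(2N)$ not exceeding $x$.

**Step 2: The first term of $r_n$, except when $d=\alpha=1$.** Take $\ell\simeq\kappa(n\Lambda^2)^{-1/(d+2)}$, uniform signs $\omega_j$, and $g(\omega)=\omega$. Put $\theta=a(n\ell^d)^{1/2}$, which is at most $1$ for small $\kappa$.

Here $\zeta_j=\tanh u_j$. Given $\mathbf X$ and $\omega$, the variable $u_j$ is normal with mean $\omega_jv_j$ and variance $v_j\le2\theta^2$. Consequently, for an absolute constant $C$,
$$E[\zeta_j\mid\mathbf X]=0,\qquad E[\exp\{\zeta_j^2/(C\theta)^2\}\mid\mathbf X]\le2.$$

Both $\zeta_j\mathbb P_n\psi_jY$ and $\zeta_j\mathbb P_n\psi_j$ have conditional standard deviation at most $C\theta\sigma_n$. Also $\theta\sigma_nN^{d-1/2}\le Ca\sqrt{\ell\log n}=o(a)$. Lemma 1(a) and (9) give
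$$\sum_j\zeta_j\mathbb P_n\psi_jY\ge c_1a-o_p(a),\qquad\sup_{q\in\mathcal Q_M}\Big|\sum_j\zeta_jq(x_j)\mathbb P_n\psi_j\Big|=o_p(a).$$
By Lemma 1(b),
$$E\Big[\sup_{q\in\mathcal Q_M}2\ell^d\sum_j|\zeta_j|\Delta_jq\ \Big|\ \mathbf X\Big]\le CM\theta\ell\Lambda\le CM\kappa^{(d+2)/2}a,\tag{10}$$
where $C$ does not depend on $\kappa$. For small $\kappa$, Markov's inequality and (8) give (6) with $t=c_1a/2$. The resulting bound has order $(n\Lambda^2)^{-(\alpha+s)/(d+2)}$.

**Step 3: The second term of $r_n$.** Take $\ell\simeq\kappa h_n$, $\omega_j\equiv0$ and $g\equiv0$. Put $\xi_j=\operatorname{sign}(\mathbb P_n\psi_j\varepsilon)$. Given $\mathbf X$, these are independent uniform signs, and
$$\sum_j\xi_jb_j(q)=\sum_j|\mathbb P_n\psi_j\varepsilon|+\sum_j\xi_j\mathbb P_n\psi_jp_*-\sum_j\xi_j\mathbb P_n\psi_jq.$$
By (7) and Chebyshev's inequality, the first sum is at least $c_2(n\ell^d)^{-1/2}$ with probability tending to one, where $c_2>0$ does not depend on $\kappa$.

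Since $p_*|_J\in\mathcal Q_M$, Lemma 1(a) and (4) bound each of the other two sums, uniformly in $q$, by
$$CM\ell+O_p(\sigma_nN^{d-1/2})\le\{CM\kappa^{(d+2)/2}+o_p(1)\}(n\ell^d)^{-1/2}.$$
Choose $\kappa$ small. With probability tending to one, the Cauchy–Schwarz inequality then gives, for all $q\in\mathcal Q_M$,
$$|b(q)|_2\ge N^{-d/2}\,\tfrac12c_2(n\ell^d)^{-1/2}\ge cn^{-1/2}.$$
Thus (6) holds with $t=cn^{-1/2}$. The resulting bound has order $n^{-1/2}h_n^s$.

**Step 4: The first term when $d=\alpha=1$.** Take $\ell\simeq\kappa h_n$ and $\omega_j$ uniform on $\{-1,0,1\}$. For $\tau\in(0,1)$, let
$$g(\pm1)=\tfrac13e^{\mp\tau},\qquad g(0)=-\tfrac23e^{-\tau^2}.$$
Then
$$\bar g:=Eg(\omega_1)=\tfrac29(\cosh\tau-e^{-\tau^2})\in[0,\tau^2],\qquad E[\omega_1g(\omega_1)]=-\tfrac29\sinh\tau\le-\tfrac29\tau.$$
Choose $\tau$ so small that $c_3:=\frac29\tau c_0c_1-2M\tau^2>0$. Then choose $\kappa$ with $c_0^2\kappa^3\le\tau^2$, so that $v_j/2\le\tau^2$ by (7).

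The posterior mean $\zeta_j$ is a positive multiple of
$$e^{-v_j/2}\cosh(u_j-\tau)-e^{-\tau^2}.$$
Therefore $0\le\zeta_j\le1$, whatever the responses are.

Put $\Psi=\sum_j\psi_j$. Each $\psi_j$ has integral zero, so (4) gives $|\int\Psi p_*|\le2M\ell$. Moreover $\mathbb P_n\Psi p_*=\int\Psi p_*+O_p(n^{-1/2})$ and $\sigma_n\sqrt N=o(\ell)$. By (9) and Lemma 1(a),
$$\sum_j\zeta_j\mathbb P_n\psi_jY\le-c_3\ell+o_p(\ell).$$

Let $D_n=\sup_I|\mathbb P_n\Psi1_I-\int_I\Psi|$, where $I$ ranges over intervals. Since $|\Psi|\le1$, symmetrization and Doob's inequality give $ED_n\le Cn^{-1/2}=o(\ell)$. Write $\zeta_j=(\zeta_j-\bar g)+\bar g$. Apply Lemma 1(a) to the first part and summation by parts to the second. This gives
$$\sup_{q\in\mathcal Q_M}\Big|\sum_j\zeta_jq(x_j)\mathbb P_n\psi_j\Big|\le O_p(\sigma_n\sqrt N)+3MD_n=o_p(\ell).$$

Finally, on $Q_j$,
$$q-q(x_j)=\int_0^{\Delta_jq}1\{q-q(x_j)>u\}\,du.$$
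Each nonempty level set is an interval ending at the right endpoint of $Q_j$. The integral of $\psi_j$ over it is $\ell$ times a value of $\Gamma$, and so is nonnegative. Hence $\mathbb P_n\psi_j\{q-q(x_j)\}\ge-D_n\Delta_jq$. Because $0\le\zeta_j\le1$,
$$\sum_j\zeta_j\mathbb P_n\psi_j\{q-q(x_j)\}\ge-2MD_n.$$
Inserting the three bounds into (8) yields $\sup_{q\in\mathcal Q_M}\sum_j\zeta_jb_j(q)\le-c_3\ell+o_p(\ell)$. Thus (6) holds with $t=c_3\ell/2$, and the resulting bound has order $h_n^{1+s}$.

For each $n$, the largest of the applicable bounds from Steps 2–4 is at least $c\,r_n$. $\square$

### A.3 Proof of Corollary 1

For $K\in\mathbb N$, let
$$F_K=\big\{(p,\delta)\in\mathcal O\times\mathcal H^s:\ P_p\{|R_n(\delta)|>K\epsilon_n\}\le1/50\text{ for all }n\ge K\big\}.$$
Every pair with $R_n(\delta)=O_p(\epsilon_n)$ lies in some $F_K$. For fixed data, the likelihood is continuous in $p$ and $R_n(\delta)$ is continuous in $\delta$. By Fatou's lemma, $F_K$ is closed in $\mathcal O\times\mathcal H^s$.

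Suppose $F_K$ contains the product of the closed balls of radius $\varrho$ around $p_*$ and $\delta_*$. Linearity gives $\varrho R_n(\delta)=R_n(\delta_*+\varrho\delta)-R_n(\delta_*)$. Therefore
$$P_p\{|R_n(\delta)|>2K\epsilon_n/\varrho\}\le1/25$$
whenever $\|p-p_*\|_\alpha\le\varrho$, $\|\delta\|_s\le1$ and $n\ge K$. This contradicts Theorem 1, so each $F_K$ is nowhere dense.

If $\alpha+s<1+d/2$, we may take $\epsilon_n=n^{-1/2}$. Baire's theorem then gives the last claim. $\square$

### A.4 Proof of Proposition 1

Choose nonzero smooth $\delta_-,\delta_+\ge0$ with disjoint supports inside the cube, such that every point of the first support lies coordinatewise below every point of the second. Put $A_\pm(y)=\mathbb P_n\delta_\pm y/\mathbb P_n\delta_\pm$. Then $A_-(\tilde p)\le A_+(\tilde p)$ and $A_-(p_0)=A_+(p_0)$. It follows that
$$\frac{R_n(\delta_-)}{\mathbb P_n\delta_-}-\frac{R_n(\delta_+)}{\mathbb P_n\delta_+}\ge A_-(\varepsilon)-A_+(\varepsilon).$$
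The denominators converge to positive constants. Multiplied by $\sqrt n$, the right side has a nondegenerate centered normal limit. The left side therefore cannot be $o_p(n^{-1/2})$. $\square$

### A.5 Proof of Proposition 2

We use the following result of Meyer and Woodroofe (2000). Let $\hat\vartheta$ be the isotonic regression of $\vartheta+\varepsilon$, where $\varepsilon\sim N(0,I_n)$ and $\vartheta$ is nondecreasing with range at most $2L$. Then $E\sum_i\varepsilon_i(\hat\vartheta_i-\vartheta_i)$ equals the expected number of distinct values of $\hat\vartheta$, which is at most $C_Ln^{1/3}$.

Order the observations by $X$, and let $\hat p$ be the isotonic fit. The partial sums $G_i=n^{-1}\sum_{l\le i}\{Y_l-\hat p(X_l)\}$ are nonnegative, $G_n=0$, and $R_n(\hat p)=0$. For any function $f$, summation by parts gives
$$R_n(f)=-\sum_{i<n}G_i\{f(X_{i+1})-f(X_i)\}.$$
By A3, $-R_n(p_0)\ge0$ and $|R_n(f)|\le\lambda^{-1}\operatorname{Lip}(f)\{-R_n(p_0)\}$. Also
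$$-R_n(p_0)+\mathbb P_n(\hat p-p_0)^2=\mathbb P_n\varepsilon(\hat p-p_0).$$
Both terms on the left therefore have mean at most $Ch_n^2$.

Let $f$ interpolate $\delta$ linearly on a grid with mesh of order $h_n$. Then $\|\delta-f\|_\infty\le Ch_n^s$ and $\operatorname{Lip}(f)\le Ch_n^{s-1}$. Hence
$$E|R_n(\delta)|\le E|R_n(f)|+E|R_n(\delta-f)|\le Ch_n^{s-1}h_n^2+Ch_n^s(n^{-1/2}+h_n)\le Ch_n^{1+s}.\qquad\square$$

### A.6 Proof of Theorem 2

The lower bound follows from Theorem 1. We prove the upper bound.

**Step 1: A local polynomial smoother.** For $k\ge0$, put $\ell_k=2^{-k}$. The nodes of level $k$ are the points $\nu\in\ell_k\mathbb Z^d\cap[0,1]^d$. Nodes of different levels are regarded as distinct. Let
$$\phi_\nu(x)=\prod_{i=1}^d(1-|x_i-\nu_i|/\ell_k)_+,$$
with support $Q_\nu\subset[0,1]^d$. At each level these functions sum to one. They also satisfy $\phi_\nu=\sum_{\nu'}\phi_\nu(\nu')\phi_{\nu'}$, where $\nu'$ runs over level $k+1$.

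In this proof, "polynomial" means a polynomial of degree at most $\lceil\max(\alpha,s)\rceil$. For a vector $y$ of values at the design points, let $\pi_\nu y$ be the polynomial $\pi$ that minimizes $\mathbb P_n\phi_\nu(y-\pi)^2$. Define
$$S_ky=\sum_{\nu\text{ of level }k}\phi_\nu\,\pi_\nu y,\qquad W_\nu y=\sum_{\nu'}\phi_\nu(\nu')\,\phi_{\nu'}\,\pi_{\nu'}y-\phi_\nu\,\pi_\nu y.$$
Then $S_{k+1}-S_k=\sum_{\nu\text{ of level }k}W_\nu$. The normal equations show that $S_k$ and $W_\nu$ are self-adjoint in $L^2(\mathbb P_n)$. The operator $S_k$ reproduces polynomials, and $W_\nu$ annihilates them. The function $W_\nu y$ is supported in $Q_\nu$ and uses only the observations there.

Call an event negligible if its probability is $O(n^{-t})$ for every $t$. Consider all levels with $n\ell_k^d\ge(\log n)^3$. By A1 and Bernstein's inequality, the following hold outside a negligible event, for all nodes of these levels:

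- $\mathbb P_n(Q_\nu)\le C\ell_k^d$.
- The Gram matrix of the monomials in $(x-\nu)/\ell_k$, under $\ell_k^{-d}\phi_\nu\,d\mathbb P_n$, has smallest eigenvalue at least $c$.

We output $\tilde p=0$ if these conditions fail, or if a candidate fit below is not monotone. In that case $|R_n(\delta)|\le\mathbb P_n|Y|$. An event of probability $\beta$ on which this happens therefore adds at most $C\sqrt\beta$ to the risk. From now on we condition on a design that satisfies both conditions.

In the rescaled monomials, each coefficient of $\pi_\nu y$ is a linear combination of the $y_i$ with $X_i\in Q_\nu$, with weights bounded by $C/(n\ell_k^d)$. Let $\mathcal T$ be $\phi_\nu\pi_\nu$ or $W_\nu$, and write $\|\nabla f\|_\infty=\max_i\|\partial_if\|_\infty$. It follows that
$$\|\mathcal Ty\|_\infty+\ell_k\|\nabla\mathcal Ty\|_\infty\le C\max_{X_i\in Q_\nu}|y_i|,\tag{11}$$
$$P\big\{\|\mathcal T\varepsilon\|_\infty+\ell_k\|\nabla\mathcal T\varepsilon\|_\infty>t(n\ell_k^d)^{-1/2}\big\}\le Ce^{-ct^2}.\tag{12}$$

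Subtracting a Taylor polynomial shows that $|\delta-\pi_\nu\delta|\le C\ell_k^s$ on $Q_\nu$. For arbitrary polynomials $f_\nu$, the normal equations give
$$\mathbb P_n\delta(y-S_ky)=\sum_\nu\mathbb P_n\phi_\nu(\delta-\pi_\nu\delta)(y-f_\nu).\tag{13}$$
For $y=p_0$, this is at most $C\ell_k^{\alpha+s}$ in absolute value. When $\alpha>1$, take Taylor polynomials for the $f_\nu$. When $\alpha=1$, take $f_\nu=p_0(\nu)$ and telescope the oscillations as in (4). For $y=\varepsilon$, (13) equals $\mathbb P_n(\delta-S_k\delta)\varepsilon$. Thus
$$E|\mathbb P_n\delta(Y-S_kY)|\le C(\ell_k^{\alpha+s}+n^{-1/2}\ell_k^s).\tag{14}$$
Since $W_\nu y$ is orthogonal to polynomials in $L^2(\mathbb P_n)$, we also have
$$|\mathbb P_n\delta\,W_\nu y|\le C\ell_k^{s+d}\|W_\nu y\|_\infty.\tag{15}$$

**Step 2: Discarding steep components.** Choose levels $K$ and $k_0$ with
$$\ell_K\in[h_n,2h_n),\qquad\ell_{k_0}\in[h_n\log n,\,2h_n\log n).$$
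For $k_0\le k<K$ and $\nu$ of level $k$, put $\tau_k=\lambda2^{-d-1}2^{k-K}$ and
$$W_\nu^\circ y=W_\nu y\cdot1\{\|\nabla W_\nu y\|_\infty>\tau_k\}.$$
Define
$$\mathcal Cy=S_Ky-\sum_{k=k_0}^{K-1}\ \sum_{\nu\text{ of level }k}W^\circ_\nu y.$$
Then $\mathcal Cy-S_{k_0}y$ is the sum of the retained components. Almost every point lies in at most $2^d$ supports of each level, so
$$\|\nabla(\mathcal Cy-S_{k_0}y)\|_\infty\le\lambda/2.\tag{16}$$
Since $n\ell_{k_0}^{d+2}\ge(\log n)^3$, (12) shows that, outside a negligible event,
$$\|\nabla S_{k_0}\varepsilon\|_\infty\le\lambda/8.\tag{17}$$
Moreover $\tau_k(n\ell_k^{d+2})^{1/2}\ge c\,2^{(K-k)/2}$. Another application of (12) gives
$$\big(E\|W_\nu^\circ\varepsilon\|_\infty^4\big)^{1/4}\le(n\ell_k^d)^{-1/2}e_k,\qquad e_k=C\exp(-c\,2^{K-k}).\tag{18}$$
For every fixed real $t$, we have $\sum_{k<K}\ell_k^te_k\le Ch_n^t$.

**Step 3: The case $\alpha=1$.** Define a norm on $\mathbb R^n$ by $\|y\|_*=\sup_{\|\delta\|_s\le1}|\mathbb P_n\delta y|$. Minimize $\|S_KY-q\|_*$ over the closed convex cone of vectors $q$ that are monotone on the design. Take the minimizer of least Euclidean norm, and extend it by
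$$\tilde p(x)=\max\big(\{q_i:X_i\le x\}\cup\{\min_iq_i\}\big).$$

On the event (17), the function $q_0=p_0+\mathcal C\varepsilon$ is monotone, by A3 and (16). By (13), (15) and (18),
$$E\|S_KY-q_0\|_*\le\|S_Kp_0-p_0\|_*+\sum_{k,\nu}E\|W_\nu^\circ\varepsilon\|_*\le Ch_n^{1+s}+C\sum_k\ell_k^s(n\ell_k^d)^{-1/2}e_k\le Ch_n^{1+s}.$$
The last step uses $(nh_n^d)^{-1/2}=h_n$.

Off the event (17), comparison with $q=0$ gives $\|S_KY-\tilde p\|_*\le C\max_i|Y_i|$, whose contribution is negligible. Hence $E\|S_KY-\tilde p\|_*\le Ch_n^{1+s}$. Together with (14), this gives $E|R_n(\delta)|\le Cr_n$.

**Step 4: The case $\alpha>1$, with $d\ge2$ or $\alpha\ge3/2$.** The candidate is $\mathcal CY$. Polynomial reproduction and (11) give
$$\|\nabla(S_kp_0-p_0)\|_\infty\le C\ell_k^{\alpha-1}.\tag{19}$$
By (16), (17) and (19), the candidate is monotone outside a negligible event.

For $\nu$ of level $k\in[k_0,K)$, let $F_\nu(y)=\mathbb P_n\delta\,W^\circ_\nu y$. This is an odd function of the responses in $Q_\nu$, and adding a polynomial to $y$ does not change it. Thus $EF_\nu(\varepsilon)=0$ and $F_\nu(Y)=F_\nu(\varepsilon+\rho)$. Here $\rho$ is the vector of Taylor remainders of $p_0$ at the design points in $Q_\nu$. It satisfies
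$$|\rho|_2^2\le Cn\ell_k^{d+2\alpha},$$
which tends to zero uniformly in $k\ge k_0$, because $\alpha>1$.

Let $\mathcal L$ be the likelihood ratio of $N(\rho,I)$ to $N(0,I)$. For large $n$,
$$E(\mathcal L-1)^2=e^{|\rho|_2^2}-1\le2|\rho|_2^2.$$
The Cauchy–Schwarz inequality, (15) and (18) now give
$$|EF_\nu(Y)|=|E[F_\nu(\varepsilon)(\mathcal L-1)]|\le C\ell_k^{\alpha+s+d}e_k,$$
$$EF_\nu(Y)^2=E[F_\nu(\varepsilon)^2\mathcal L]\le Cn^{-1}\ell_k^{2s+d}e_k^2.$$
There are $O(\ell_k^{-d})$ nodes of level $k$. Each $F_\nu(Y)$ is independent of all but a bounded number of the others of that level. Therefore
$$E\Big|\sum_{\nu\text{ of level }k}F_\nu(Y)\Big|\le C(\ell_k^{\alpha+s}+n^{-1/2}\ell_k^s)e_k.$$
Summing over $k$ and using (14), we obtain
$$E|R_n(\delta)|\le C(h_n^{\alpha+s}+n^{-1/2}h_n^s).$$
This is $Cr_n$ when $d\ge2$. When $d=1$ and $\alpha\ge3/2$, the second term dominates, so the bound is again $O(r_n)$.

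**Step 5: The case $d=1$ and $1<\alpha<3/2$.** We choose three constants in order: a small $\eta>0$, then $\gamma\ge2$ with $\gamma\eta/5\ge2s+4$, and then a large $A$. Define levels $k_1$ and $k_2$ by
$$\ell_{k_1}\in[A\bar h_n,2A\bar h_n),\qquad H:=\ell_{k_2}\in[n^\eta h_n,2n^\eta h_n).$$
For large $n$, $\ell_{k_1}<\ell_{k_0}<H$.

Put $V=(S_{k_1}Y-S_{k_0}Y)'$. For almost every $x$, the variable $V(x)$ is normal. By (19) and (12), its mean $z(x)$ and variance $v(x)$ satisfy
$$|z(x)|\le C\ell_{k_0}^{\alpha-1},\qquad v(x)\le CA^{-3}\log n,$$
with $C$ not depending on $A$. The variance is a known function of the design.

With $\lambda_0=\lambda/4$, define
$$G=\lambda_0\Big\{\exp\Big(\frac V{\lambda_0}-\frac v{2\lambda_0^2}\Big)-1\Big\},\qquad w(x)=\int_0^x(G-V).$$
The candidate is
$$\hat q=S_{k_1}Y+w-S_{k_2}w,\qquad\text{so that}\qquad\hat q'=(S_{k_0}Y)'+G-(S_{k_2}w)'.$$

Since $EG=\lambda_0(e^{z/\lambda_0}-1)$,
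$$|E(G-V)(x)|\le C\ell_{k_0}^{2\alpha-2}.\tag{20}$$
The exponential in $G$ has $L^\gamma$ norm $\exp\{z/\lambda_0+(\gamma-1)v/(2\lambda_0^2)\}$. We take $A$ so large that $\|(G-V)(x)\|_{L^\gamma}\le Cn^{\eta/4}$.

For $\nu$ of level $k_2$, let $\Omega_\nu$ be the oscillation of $w-Ew$ on $Q_\nu$. Divide $Q_\nu$ into at most $2H/\ell_{k_0}$ dyadic intervals of length $\ell_{k_0}$. On each, the integral of $|G-V-E(G-V)|$ has $L^\gamma$ norm at most $C\ell_{k_0}n^{\eta/4}$. The integrand depends only on responses in that interval and its two neighbors. The intervals therefore split into three classes, within each of which the integrands are independent.

Apply the Doob and Marcinkiewicz–Zygmund inequalities to the sums over whole intervals in each class. Bound an incomplete interval by the largest of the absolute integrals, which costs a factor at most $(2H/\ell_{k_0})^{1/\gamma}$. Since $\gamma\ge2$, we obtain
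$$\|\Omega_\nu\|_{L^\gamma}\le C(H/\ell_{k_0})^{1/2}\ell_{k_0}n^{\eta/4}\le CHn^{-\eta/5}.\tag{21}$$

*Monotonicity.* Because $S_{k_2}$ reproduces constants, (11) and (20) give
$$\|(S_{k_2}w)'\|_\infty\le C\max_\nu\Omega_\nu/H+o(1).$$
By (21) and Markov's inequality, this exceeds $\lambda/4$ with probability at most $Cn^{1-\gamma\eta/5}\le Cn^{-2s-3}$. Also $G\ge-\lambda/4$ always. By (17) and (19), $(S_{k_0}Y)'\ge3\lambda/4$ outside a negligible event. Hence $\hat q$ is monotone except on an event that contributes $o(r_n)$ to the risk.

*The remainder.* By (13),
$$\mathbb P_n\delta(w-S_{k_2}w)=\sum_\nu\mathbb P_n\phi_\nu(\delta-\pi_\nu\delta)\{w-w(\nu)\}.$$
By (20), its mean is at most $CH^{1+s}\ell_{k_0}^{2\alpha-2}$ in absolute value. By (21), each centered summand has $L^2$ norm at most $CH^{2+s}$. There are $O(1/H)$ summands, and each depends only on responses within distance $O(H)$ of its node. The standard deviation of the sum is therefore at most $CH^{s+3/2}$.

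Combining these bounds with (14) gives
$$E|R_n(\delta)|\le C\big(\bar h_n^{\,\alpha+s}+n^{-1/2}\bar h_n^{\,s}+H^{s+2\alpha-1}+H^{s+3/2}\big)+o(r_n).$$
Both $2\alpha-1$ and $3/2$ exceed $\alpha$. For small $\eta$, the two terms in $H$ are thus smaller than $h_n^{\alpha+s}$ by a power of $n$, and so they are $o(r_n)$. $\square$

### A.7 Proof of Theorem 3

Put $w=1/\tilde p$, which is nonincreasing and at least $1$. The estimation error
$$\tilde\beta-\beta_0=\mathbb P_n\mu Tw-\int\mu$$
is linear in $\mu$. We follow Steps 1 and 2 of Appendix A.2, with this error in place of $R_n$ and with the same $\ell$, $a$, $\theta$ and uniform signs $\omega_j$.

Monotonicity gives $(\sup_Jw)\,\mathbb P_n\delta_-T\le\mathbb P_n\delta_-Tw$. Hence, outside an event of probability $o(1)$, an error smaller than $1$ at $\mu=\delta_-$ implies $-w|_J\in\mathcal Q_M$ for a fixed $M$. This replaces (5).

The $\psi_j$ have integral zero, so the relevant coefficients are $b_j(w)=\mathbb P_n\psi_jTw$. The likelihood again factors over the cubes. We have $\zeta_j=\tanh u_j$, where $u_j$ is half the log-likelihood ratio of $\omega_j=1$ to $\omega_j=-1$.

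The function $p_*$ is bounded away from $0$ and $1$. On the event (7), given $\mathbf X$ and $\omega$, the variable $u_j$ is therefore a sum of at most $2n\ell^d$ independent terms. Each term is bounded by $Ca$ and has mean $O(a^2)$. Since $\theta\le1$, Hoeffding's inequality gives
$$E[\exp\{\zeta_j^2/(C\theta)^2\}\mid\mathbf X]\le2,$$
with $C$ not depending on $\kappa$. As before, $\mathbb P_n\psi_jT$ has conditional $L^4$ norm at most $C\sigma_n$, and
$$E[\zeta_j\mathbb P_n\psi_jT\mid\mathbf X]=a\,\mathbb P_n\psi_j^2.$$

By Lemma 1(a), uniformly over $w\ge1$ with $-w\in\mathcal Q_M$,
$$\sum_j\zeta_jb_j(w)\ge a\sum_jw(x_j)\mathbb P_n\psi_j^2-o_p(a)-2\ell^d\sum_j|\zeta_j|\Delta_j(-w).$$
The first term is at least $c_1a$, and (10) controls the last. For small $\kappa$, the analogue of (6) holds with $t=c_1a/2$. Step 1 of Appendix A.2 then gives the first claim.

For the second claim, apply the argument of Appendix A.3 with $\epsilon_n=n^{-1/2}$, on the nonempty open subset of $\mathcal O$ consisting of functions with values in $(0,1)$. That argument uses only the local lower bound, continuity of the likelihood, and linearity and continuity of the error in $\mu$. $\square$
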